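# The Memory Cost of Mode Elimination for Hidden Mode Linear Systems with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a mode observer must remember in order to eliminate false modes. An observer has conservatism $\kappa$ if it retains every mode that explains $T$ samples within the known bounds, and eliminates every mode that cannot explain them within $\kappa$ times those bounds. We consider linear modes with unknown inputs, bounded states and data, full-rank process noise, and conditioning polynomial in $T$. Memory is the number of bits carried between samples. For fixed $\kappa>1$ with $\kappa+1$ not a power of two, and dimensions between $C_\kappa\log T$ and $T^{o(1)}$, the worst-case memory is
$$T^{1/\lfloor \log_2(\kappa+1)\rfloor+o(1)}.$$
Thus the exponent drops exactly at $\kappa=3,7,15,\dots$. The lower bound holds for nonlinear, time-varying and randomized observers, on a time-invariant plant with one output. Moreover, on suitable quasi-polynomial horizons, the best worst-case conservatism with polynomial memory is the square root of the dimension, up to logarithmic factors.

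**Keywords:** Fault detection, Mode estimation, Set-valued observers, Model invalidation, Lower bounds

## 1. Introduction

Faults and attacks in cyber-physical systems are often modeled as hidden modes. Under bounded noise, a mode can be ruled out with certainty once no admissible trajectory of that mode fits the data. A recursive monitor, however, keeps only a summary of the data. Since it must never discard the true mode, it may have to keep false modes whose refutation it has forgotten. We quantify this loss.

*Literature review.* Khajenejad and Yong [1, 2] run a fixed-order set-valued observer for each mode and eliminate the mode when a residual exceeds a threshold. They express the tightest threshold as a norm maximization problem and give computable upper bounds for it. This leaves open how far their design could be improved by other thresholds, other residuals, or a different recursion. The faults and attacks missed by particular observers have been analyzed in [3, 4]. Exact set-valued observers [5] and model invalidation [6] avoid such losses, but they keep a set description of growing size or a full window of data. We are not aware of matching memory bounds for the range between these two approaches.

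Our tools come mostly from streaming algorithms. The observers below use merge-and-reduce [7], whose accuracy is known to degrade with the number of levels [8], and one of them uses nets in the manner of coresets [9]. Nearly orthogonal vectors underlie the geometric streaming lower bounds of [10]. The closest result on dimension is that of Woodruff and Yasuda [11], who approximate $\ell_\infty$ regression within $O(\sqrt{n\log T})$ in polynomial space. Their unknown is a constant vector, whereas ours is a state driven by inputs and noise. The information argument in Section 4 adapts augmented indexing and round elimination [12], arranged on a tree as in pointer jumping [13].

*Contributions.* For linear modes with bounded signals and full-rank process noise, we design an observer that stores about $LT^{1/L}$ vectors and has conservatism arbitrarily close to $2^L-1$, in every dimension. We then construct time-invariant modes, with $O(\log T)$ states for fixed $L$ and accuracy, on which any conservatism below $2^{L+1}-1$ requires $\Omega(T^{1/L})$ bits. For polynomially conditioned modes, these bounds determine the memory exponent away from its jumps. We also show that logarithmic dimension is necessary for this behavior, and that the doubling of conservatism stops near the square root of the dimension. The lower bound applies to the Lipschitz class of [1], which contains our examples. The upper bounds are for linear modes only and do not count computation.

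*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\log$ has base two, and $[k_1,k_2)$ is an interval of integers. $\mathrm{TV}$ is total variation distance and $\mathrm I$ is mutual information in nats. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Problem Statement

Consider the model of [1] with linear vector fields:
$$
\begin{aligned}
x_{k+1}&=A^qx_k+B^qu_k+G^qd_k+W^qw_k,\\
y_k&=C^qx_k+D^qu_k+H^qd_k+v_k .
\end{aligned}\tag{1}
$$
Here $q$ is the hidden mode, $x_k,w_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k,v_k\in\mathbb R^l$. The unknown input $d_k$ is unrestricted. The sample $z_k=(u_k,y_k)$ becomes available at step $k$, and $z=(z_0,\dots,z_{T-1})$, with $T\ge2$, is the *record*. Put $\bar n=n+m+l$.

**Assumption 1.** The true mode is constant, and there are known positive bounds $\|w_k\|\le\eta_w$, $\|v_k\|\le\eta_v$, $\|x_k\|\le R_x$ and $\|z_k\|\le R_z$.

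**Assumption 2.** Each $W^q$ is invertible.

Bounds on states and outputs also appear in [1, Assumption 3]. As in [1], modes are tested separately, so we fix one and drop $q$. The precision needed to store its signals is governed by the condition number
$$
\chi=2+\max\{R_x,R_z\}\max\left\{\frac{\|W^{-1}\|(1+\|A\|+\|B\|)}{\eta_w},\ \frac{1+\|C\|+\|D\|}{\eta_v}\right\}.
$$

**Definition 1** (Noise level). The *size* of a solution of (1) is the largest of the ratios $\|w_k\|/\eta_w$, $\|v_k\|/\eta_v$ and $\|x_k\|/R_x$, including the terminal state. The *noise level* $\nu(z)$ is the least size of a solution that produces $z$.

The mode is compatible with the record exactly when $\nu(z)\le1$.

**Definition 2** (Mode observer). A mode observer with $M\ge1$ bits is a recursion
$$\sigma_{k+1}=\Phi_k(\sigma_k,z_k),\qquad \sigma_k\in\{0,1\}^M,$$
whose verdict is the first bit of $\sigma_T$. The initial value and the maps $\Phi_k$ are arbitrary and may depend on the model and on $T$. The observer *has conservatism* $\kappa\ge1$ if, on records with $\|z_k\|\le R_z$, it retains the mode whenever $\nu(z)\le1$ and eliminates it whenever $\nu(z)>\kappa$.

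A *randomized* observer may also use a random seed, independent of the record and stored free of charge. It must give each required verdict with probability at least $2/3$.

This covers any finite-precision implementation of a recursive test, including tests with adaptive thresholds. Some limit on precision is necessary, since one exact real number can encode a whole rounded record.

**Problem 1.** Let $M^\star(T,\bar n,\kappa)$ be the least $M$ such that every mode with $n+m+l\le\bar n$ and $\chi\le T^4$ has a deterministic $M$-bit observer with conservatism $\kappa$.

1. Design observers that bound $M^\star$ from above.
2. Construct modes on which no observer does substantially better.
3. Determine the conservatism attainable with memory polynomial in $\bar n$.

## 3. Proposed Observer Design

The observer summarizes each block of samples by a set of possible initial and terminal states. It joins the summaries of adjacent blocks and compresses the result.

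### 3.1. Overview of the Block Approach

For $I=[k_1,k_2)$ and $\xi\in\mathbb R^{2n}$, let $\nu_I(z,\xi)$ be the least size of a solution on $I$ that produces $(z_k)_{k\in I}$ and has $(x_{k_1},x_{k_2})=\xi$. Define
$$
\mathcal X_I(\rho)=\{\xi:\nu_I(z,\xi)\le\rho\},\qquad \|\xi\|_I=\nu_I(0,\xi).
$$
The function $\|\cdot\|_I$ does not depend on the data. We compose sets of state pairs as relations: pairs $(x,x')$ and $(x',x'')$ on adjacent intervals give $(x,x'')$.

**Lemma 1.** The function $\nu_I$ is a seminorm in $(z,\xi)$, and $\|\cdot\|_I$ is a norm. Moreover:

(a) $|\nu_I(z,\xi)-\nu_I(z,\xi')|\le\|\xi-\xi'\|_I\le\nu_I(z,\xi)+\nu_I(z,\xi')$.

(b) If $I$ is split into consecutive intervals $I_i$, then $\mathcal X_I(\rho)$ is the composition of the sets $\mathcal X_{I_i}(\rho)$.

(c) If $\|z_k\|\le\theta R_z$ on $I$ and both states in $\xi$ have norm at most $\theta R_x$, then $\nu_I(z,\xi)\le\theta\chi$.

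*Proof.* For (c), set $d$ and the interior states to zero and solve (1) for $w$ and $v$. In particular, $\nu_I$ is finite. It is the minimum of a norm of $(x,w,v)$ over an affine space, so it is attained. Adding and scaling solutions shows that it is a seminorm, which gives (a). Since $\|(x,x')\|_I\ge\max\{\|x\|,\|x'\|\}/R_x$, the function $\|\cdot\|_I$ is a norm. Restricting and concatenating solutions gives (b). ∎

Fix integers $N,L$ with $N^L\ge T$ and a tolerance $\varepsilon\in(0,1/2]$. For $1\le j\le L$, the *level-$j$ blocks* are the nonempty intervals $[iN^j,(i+1)N^j)\cap[0,T)$.

> **Algorithm 1** (Mode elimination by block summaries). For $k=0,\dots,T-1$:
>
> 1. Store a rounded sample $\bar z_k$ with $\|\bar z_k-z_k\|\le\varepsilon R_z/\chi$.
> 2. For $j=1,\dots,L$, if $k$ is the last step of a level-$j$ block $I$:
>    - If $j=1$, set $\mathcal C_I=\{\xi:\nu_I(\bar z,\xi)\le1+\varepsilon\}$. Otherwise, let $\mathcal C_I$ be the composition of the stored summaries of its level-$(j-1)$ blocks.
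>    - If $\mathcal C_I$ is empty, eliminate the mode and stop.
>    - If $j<L$, compress $\mathcal C_I$ to a summary $\mathcal S_I$. Store it, and erase the samples or summaries used to form $\mathcal C_I$.

**Proposition 1.** Let $\rho_1=1+2\varepsilon$. Suppose that compression at each level $j<L$ satisfies
$$
\mathcal X_I(1)\subseteq\mathcal C_I\subseteq\mathcal X_I(\rho_j)
\quad\Longrightarrow\quad
\mathcal X_I(1)\subseteq\mathcal S_I\subseteq\mathcal X_I(\rho_{j+1}).\tag{2}
$$
Then Algorithm 1 has conservatism $\rho_L$.

*Proof.* By Lemma 1(c), rounding the samples changes $\nu_I$ by at most $\varepsilon$. Hence the left side of (2) holds at level one. By (2) and Lemma 1(b), it holds at every level. If $\nu(z)\le1$, every $\mathcal X_I(1)$ is nonempty, so the mode is retained. If $\nu(z)>\rho_L$ and the algorithm reaches the last block, then $\mathcal C_{[0,T)}$ is empty. ∎

### 3.2. Compression of the Summaries

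We use three compression rules. The third needs a linear estimate of the boundary states.

**Lemma 2.** For each $I$, there is a linear map $\Lambda_I$ of the samples in $I$ such that
$$\|\xi-\Lambda_Iz\|_I\le\sqrt{2n}\,\nu_I(z,\xi)\quad\text{for all }z,\xi.$$

*Proof.* The Kadec–Snobar theorem [14] states that an $r$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt r$. Apply it to the space of pairs $(z,\xi)$ modulo the kernel of $\nu_I$, and to the $2n$-dimensional subspace of pairs $(0,\xi)$. The projection fixes this subspace, so it has the form $(z,\xi)\mapsto(0,\xi-\Lambda_Iz)$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. For an integer $L\ge1$ and $0<\varepsilon\le1/(3L)$, put $M_0=LT^{1/L}\bar n\log(2^L\chi/\varepsilon)$. There are deterministic observers with

(a) conservatism $(1+2\varepsilon)(2^L-1)$ and $O(M_0)$ bits;

(b) conservatism $1+3L\varepsilon$ and $O((9/\varepsilon)^{2n}M_0)$ bits;

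(c) conservatism $4\sqrt n\,\lceil\log T\rceil$ and $O(\bar n\log T\,\log(nT\chi))$ bits.

*Proof.* A Euclidean ball of radius $R$ in $\mathbb R^r$ has a $\delta$-net with at most $(3R/\delta)^r$ points when $\delta\le R$. Thus a rounded sample takes $O((m+l)\log(\chi/\varepsilon))$ bits. By Lemma 1(c), a point of $\mathcal X_I(\rho)$ can be rounded with $\|\cdot\|_I$-error at most $\varepsilon$ using $O(n\log(\rho\chi/\varepsilon))$ bits. At most $N$ samples, and at most $N$ summaries per level, are stored at once. Below, balls and distances refer to $\|\cdot\|_I$.

(a) Take $N=\lceil T^{1/L}\rceil$. Choose a point of $\mathcal C_I$ and round it to $\bar\xi$, so that $\nu_I(z,\bar\xi)\le\rho_j+\varepsilon$. Let $\mathcal S_I$ be the ball with center $\bar\xi$ and radius $\rho_j+\varepsilon+1$. The two inequalities in Lemma 1(a) give (2) with
$$\rho_{j+1}=2\rho_j+1+2\varepsilon.$$
Hence $\rho_j=(1+2\varepsilon)(2^j-1)$. Only the center is stored.

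(b) With the same $N$, choose a maximal $\varepsilon$-separated subset of $\mathcal C_I$ and round its points. Let $\mathcal S_I$ be the union of the balls of radius $2\varepsilon$ about them. This set contains $\mathcal C_I$ and lies within $3\varepsilon$ of it. So (2) holds with $\rho_{j+1}=\rho_j+3\varepsilon$, and $\rho_j\le1+3L\varepsilon\le2$ for $j\le L$. By Lemma 1(a), $\mathcal C_I$ lies in a ball of radius $4$. Comparing volumes bounds the number of stored points by $(1+8/\varepsilon)^{2n}$.

(c) Run the algorithm with $N=2$, $L=\lceil\log T\rceil$ and $\varepsilon=1/2$. For the current block at each level, also accumulate $\Lambda_Iz=\sum_{k\in I}\Lambda_{I,k}z_k$, rounding after each addition with error at most $1/(2T)$. Apply Lemma 2 with $\xi=0$ and with the later samples set to zero. By Lemma 1(c), every exact partial sum has norm at most $\sqrt{2n}\,\chi$. Each accumulator therefore takes $O(n\log(nT\chi))$ bits.

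The ball of radius $\sqrt{2n}+1/2$ about the final accumulated value contains $\mathcal X_I(1)$. Let $\mathcal S_I$ be this ball if it meets $\mathcal C_I$, and the empty set otherwise. In the second case $\mathcal X_I(1)$ is empty. In both cases (2) holds with
$$\rho_{j+1}=\rho_j+2\sqrt{2n}+1\le\rho_j+4\sqrt n .$$
Since $\rho_1=2$, we obtain $\rho_L\le4\sqrt n\,L$. ∎

**Remark 1.** Theorem 1 bounds the information retained about the record. It does not count data-independent constants or temporary workspace. For example, evaluating $\|\cdot\|_I$ directly is a convex program whose size grows with $|I|$.

## 4. Memory Needed for Mode Elimination

Rule (a) replaces a convex set by a ball about an arbitrary point, and doubles the conservatism at each level. We now show that this doubling is unavoidable.

The construction uses banks of slowly growing oscillators. An input to bank $j$ can change, long after the fact, the noise that must be attributed to one earlier measurement. Each bank does so on its own time scale.

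### 4.1. Construction of the Mode

**Lemma 3.** For an integer $\ell\ge2$ and $0<\mu\le1$, let $p=\lceil2\mu^{-2}\ln(2\ell)\rceil$. There are an orthogonal matrix $\Omega\in\mathbb R^{2p\times2p}$ and a unit vector $c$ such that $|c^\top\Omega^tc|\le\mu$ for $1\le|t|<\ell$.

*Proof.* Let $\Omega$ consist of $p$ plane rotations with independent angles $\omega_i$, uniform on $(0,\pi)$. Let $c=p^{-1/2}(1,0,\dots,1,0)^\top$. For $t\neq0$, the quantity $c^\top\Omega^tc=p^{-1}\sum_i\cos(\omega_it)$ is even in $t$ and is an average of independent centered variables in $[-1,1]$. By Hoeffding's inequality, its modulus exceeds $\mu$ with probability at most $2e^{-p\mu^2/2}\le1/\ell$. Take a union bound over $1\le t<\ell$. ∎

Fix integers $L\ge1$, $N\ge2$ and a number $0<\varepsilon<1/4$. For $1\le j\le L$, define
$$
\ell_0=1,\qquad \ell_j=N\ell_{j-1}+1\le2N^j,\qquad
\mu_j=\frac{\varepsilon\,(3/4)^{L-j}}{20\cdot2^j}.
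$$
Let $(\Omega_j,c_j)$ be given by Lemma 3 for $(\ell_L,\mu_j)$, and put $A_j=e^{1/\ell_j}\Omega_j$. The mode is
$$
x^j_{k+1}=A_jx^j_k+u^j_k+w^j_k\quad(1\le j\le L),\qquad
y_k=\sum_{j=1}^Lc_j^\top x^j_k+v_k,\tag{3}
$$
with bounds
$$
\eta_v=1+\varepsilon,\qquad \eta_w=\frac{\varepsilon}{\sqrt L\,\ell_L},\qquad R_x=R_z=10\cdot2^L .
$$
We allow any horizon
$$
T\ge2hN^L,\qquad h=1+\ln(\sqrt L\,R_x/\varepsilon).\tag{4}
$$

Summing a geometric series gives $\sum_j\mu_j^{-2}\le720\cdot4^L\varepsilon^{-2}$. Since $h\ge\max\{5,\sqrt L\}$, condition (4) implies $2\ell_L\le T$, $\sqrt L\,\ell_L\le T$ and $R_x\le T$. Also, $\|A\|<2$ and $\|C\|=\sqrt L$. It follows that
$$
m=n\le4320\cdot4^L\varepsilon^{-2}\ln T,\qquad l=1,\qquad \chi\le5T^2/\varepsilon .\tag{5}
$$

**Definition 3** (Words). A *level-0 word* is one sample with $u=0$ and $|y|\le1$. For $j\ge1$, a *level-$j$ word* consists of $N$ level-$(j-1)$ words followed by one *correction* $(k^*,a)$. Its target $k^*$ is an earlier step of the word, and its amplitude satisfies $|a|\le2^j$. If the correction occurs at step $t$, its sample is
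$$
y_t=0,\qquad u_t^j=aA_j^{\,t+1-k^*}c_j,\qquad u_t^i=0\quad(i\ne j).
$$
The *value* of a word at step $k$ is $y_k$ plus the amplitudes of all corrections in that word with target $k$. A word is *light* if all its values lie in $[-1,1]$. For $s=\pm1$, a level-$j$ word is *$(k^*,s)$-heavy* if its value at $k^*$ is $s(2^{j+1}-1)$ and its other values lie in $[-1,1]$.

A level-$j$ word has length $\ell_j$. We turn a level-$L$ word into a record by starting it at time zero and appending zero samples. All its samples have norm at most $e2^L\le R_z$.

**Lemma 4.** Under (4), a light level-$L$ word has $\nu(z)\le1$. A heavy one has $\nu(z)>(1-4\varepsilon)(2^{L+1}-1)$.

*Proof.* To a level-$j$ correction $(k^*,a)$ at step $t$, associate the trajectory
$$
x_k^j=-aA_j^{\,k-k^*}c_j\quad(k\le t),\qquad x_k^j=0\quad(k>t).
$$
Let $x$ be the sum of these trajectories over all corrections. It solves the state equation with $w=0$, and $x_k=0$ for $k\ge\ell_L$. The corresponding measurement noise is
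$$
v_k=y_k+\sum_{\text{corrections with }t\ge k}a\,e^{(k-k^*)/\ell_j}\,c_j^\top\Omega_j^{\,k-k^*}c_j .\tag{6}
$$

Fix $k$ and $j$. The level-$j$ subwords occupy disjoint intervals of length $\ell_j$. Number those ending at or after $k$ by $i=0,1,\dots$ in time order. The target of the final correction of subword $i$ satisfies $k-k^*\le(1-i)\ell_j$. Hence the exponential factors at level $j$ sum to at most $\sum_{i\ge0}e^{1-i}<5$.

This gives $\|x_k\|\le\sum_j5\cdot2^j\le R_x$. In (6), corrections with target $k$ contribute exactly their amplitudes. The others contribute at most $\sum_j5\cdot2^j\mu_j\le\varepsilon$ in modulus. Thus $v_k$ is within $\varepsilon$ of the value at $k$, and vanishes after the word ends. This proves the claim for light words.

Now let the word be heavy at $k^*$, and let $(x',w',v')$ be any solution of size $\rho$ with the same record. Since $x_T=0$,
$$
x'_{k^*}-x_{k^*}=A^{-(T-k^*)}x'_T-\sum_{t=k^*}^{T-1}A^{-(t+1-k^*)}w'_t .
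$$
We have $\|A^{-1}\|=e^{-1/\ell_L}$, $T-k^*\ge(h-1)\ell_L$ and $\sum_{i\ge1}e^{-i/\ell_L}\le\ell_L$. Therefore
$$
|v_{k^*}-v'_{k^*}|\le\sqrt L\,\rho\,(e^{1-h}R_x+\ell_L\eta_w)=2\varepsilon\rho .
$$
Together with $|v'_{k^*}|\le(1+\varepsilon)\rho$, this yields
$$
\rho\ge\frac{2^{L+1}-1-\varepsilon}{1+3\varepsilon}>(1-4\varepsilon)(2^{L+1}-1).\qquad∎
$$

### 4.2. Indistinguishable Records

Fix a possibly randomized observer with $M$ bits, and put $\tau=\sqrt{2M/N}$. Its *configuration* is the pair consisting of its seed and its memory. If $\pi$ is the law of the configuration at some time, write $\pi\mathcal W$ for its law after reading an independently drawn random string of samples $\mathcal W$.

**Lemma 5.** Fix $0\le j\le L$, a starting time at most $T-\ell_j$, and a law $\pi$ of the configuration at that time. There are a step $k^*$ and finitely supported random level-$j$ words $\mathcal L_s,\mathcal H_s$, $s=\pm1$, such that $\mathcal L_s$ is always light, $\mathcal H_s$ is always $(k^*,s)$-heavy, and
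$$
\mathrm{TV}(\pi\mathcal L_s,\pi\mathcal H_s)\le(2^j-1)\tau .\tag{7}
$$
The step $k^*$ is the same for both signs.

*Proof.* For $j=0$, let both words be the sample $y=s$. Assume the statement at level $j-1$.

Given signs $S=(s_1,\dots,s_N)$, build $N$ consecutive subwords as follows. Apply the induction hypothesis to the law of the configuration after the first $i-1$ subwords, and draw subword $i$ independently from the resulting $\mathcal L_{s_i}$. That law depends only on $s_1,\dots,s_{i-1}$. In particular, the construction never inspects the realized seed or memory.

Take $S$ uniform and independent of the initial configuration. Let $Z$ be the configuration after all $N$ subwords. Since $S$ is independent of the seed, the chain rule gives
$$
\sum_{i=1}^N\mathrm I(s_i;Z\mid s_1,\dots,s_{i-1})=\mathrm I(S;Z)\le M\ln2 .
$$
Fix an index $i$ and values of $s_1,\dots,s_{i-1}$ for which the conditional information is at most $M/N$. Let $\mathcal P_\pm$ be the concatenation conditioned on these values and on $s_i=\pm1$.

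This conditional information is the mean relative entropy of $\pi\mathcal P_+$ and $\pi\mathcal P_-$ with respect to their average. Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ bounds it below by $\tfrac12\mathrm{TV}(\pi\mathcal P_+,\pi\mathcal P_-)^2$. Hence
$$\mathrm{TV}(\pi\mathcal P_+,\pi\mathcal P_-)\le\tau .$$

Form $\mathcal P'_\pm$ by replacing subword $i$ of $\mathcal P_\pm$ with its heavy counterpart. In $\mathcal P_\pm$, subword $i$ and the parts before and after it are independent. Reading the same random suffix cannot increase total variation. So each replacement changes the final law by at most $(2^{j-1}-1)\tau$, and
$$
\mathrm{TV}(\pi\mathcal P'_+,\pi\mathcal P'_-)\le\tau+2(2^{j-1}-1)\tau=(2^j-1)\tau .\tag{8}
$$

Both replacements come from the same application of the induction hypothesis, so they share a step $k^*$. The string $\mathcal P'_\pm$ has value $\pm(2^j-1)$ there, and values in $[-1,1]$ elsewhere.

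Finally, append the correction $(k^*,s2^j)$ to $\mathcal P'_s$ to obtain $\mathcal H_s$. Append the same correction to $\mathcal P'_{-s}$ to obtain $\mathcal L_s$. The values at $k^*$ become $s(2^{j+1}-1)$ and $s$, respectively. Since the appended sample is the same, (8) implies (7). ∎

**Theorem 2** (Memory lower bound). Let $L\ge1$, $N\ge2$ and $0<\varepsilon<1/4$. For the mode (3) and every horizon satisfying (4), any deterministic or randomized observer with conservatism $\kappa\le(1-4\varepsilon)(2^{L+1}-1)$ has
$$M\ge\frac{N}{18\cdot4^L}.$$

*Proof.* Apply Lemma 5 at level $L$ and time zero, and append zeros. By Lemma 4, the observer eliminates the mode with probability at most $1/3$ on $\mathcal L_+$ and at least $2/3$ on $\mathcal H_+$. Thus $1/3\le2^L\sqrt{2M/N}$. ∎

For linear residual generators, the same mode gives a bound without any limit on precision.

**Proposition 2.** For the mode (3) and a horizon satisfying (4), consider a filter
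$$\zeta_{k+1}=F_k\zeta_k+E_kz_k$$
of order less than $N$, with fixed $\zeta_0$ and exact arithmetic. Suppose that the mode is eliminated when $(\zeta_k,z_k)$ leaves a prescribed set, which may depend on $k$. If this test retains the mode whenever $\nu(z)\le1$, then it also retains it on a record with $\nu(z)>(1-4\varepsilon)(2^{L+1}-1)$.

*Proof.* The *response* of a string placed at a given time is the filter state at its end, starting from zero. For each level $j$ and starting time, we construct a light word $\mathcal L$ and a $(k^*,+1)$-heavy word $\mathcal H$ with two properties:

- Their responses are equal.
- For each step $k$ of $\mathcal H$, some light word produces the same pair $(\zeta_k,z_k)$ from the same starting state.

By linearity, the choice of starting state is irrelevant. At level zero, take $y=1$ for both words.

At level $j$, take such words $\mathcal L_r,\mathcal H_r$ for the $N$ subword positions. The responses of the $\mathcal L_r$, propagated to the end of position $N$, are linearly dependent. Normalize the coefficients of a dependence so that $|\theta_r|\le1$ for all $r$ and $\theta_i=1$ for some $i$. The concatenation $\mathcal P$ of the light words $\theta_r\mathcal L_r$ has zero response. So does the string $\mathcal P'$ in which $\mathcal H_i$ replaces $\mathcal L_i$.

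Let $k^*$ be the heavy step of $\mathcal H_i$. Append the correction $(k^*,2^j)$ to $\mathcal P'$ to obtain $\mathcal H$, and to $-\mathcal P'$ to obtain $\mathcal L$. These words are heavy and light, respectively, and have equal responses.

For the second property, use $\mathcal L$ at the last step. At other steps outside position $i$, use $\mathcal P$ followed by a zero correction. At a step inside position $i$, use that same word with $\mathcal L_i$ replaced by the light word supplied by induction.

At level $L$, the test therefore accepts every step of $\mathcal H$. On the appended zeros it behaves as it does after $\mathcal L$. Lemma 4 completes the proof. ∎

For a linear mode, Algorithm 1 of [1] has this form with $\zeta_k=\hat x_{k|k-1}\in\mathbb R^n$. For fixed $L$ and $\varepsilon$, the mode (3) has $n=O(\log N)$. Hence no choice of gains and valid thresholds gives that algorithm a conservatism bounded over all linear modes. The same holds for linear filters of any order subexponential in $n$.

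**Remark 2.** Neither instability nor known inputs are essential. With $A,C,\eta_v,\eta_w$ from (3) and $g=2\eta_v/\eta_w$, consider
$$
x_{k+1}=d_k+w_k,\qquad y_k^{(1)}=Cx_k+v_k^{(1)},\qquad y_k^{(2)}=g(d_k-Ax_k)+v_k^{(2)},
$$
with process noise bound $\eta_w/2$ and data bound $gR_z$. Setting $u_k=y_k^{(2)}/g$ recovers (3) with process noise $w_k-v_k^{(2)}/g$, and does not increase the size of a solution. The light records are realized with $w=0$ and $v^{(2)}=0$. Thus Theorem 2 and Proposition 2 also hold for this stable mode.

### 4.3. The Memory Exponent

**Theorem 3.** Fix $\kappa>1$ and let $T\to\infty$.

(a) Suppose that $2^L-1<\kappa<2^{L+1}-1$ for an integer $L$. There are constants $c_\kappa,C_\kappa>0$ such that, for all large $T$ and all $\bar n\ge C_\kappa\log T$,
$$
c_\kappa T^{1/L}\le M^\star(T,\bar n,\kappa)\le C_\kappa\,\bar n\,T^{1/L}\log T .
$$
In particular, $M^\star=T^{1/L+o(1)}$ if also $\bar n=T^{o(1)}$. The lower bound holds for randomized observers as well.

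(b) If $\bar n=o(\log T)$, then $M^\star(T,\bar n,\kappa)=T^{o(1)}$.

*Proof.* (a) Choose $0<\varepsilon<\min\{1/4,1/(3L)\}$ such that
$$(1+2\varepsilon)(2^L-1)\le\kappa\le(1-4\varepsilon)(2^{L+1}-1).$$
Theorem 1(a) gives the upper bound. For the lower bound, apply Theorem 2 with $N=\lfloor(T/(2h))^{1/L}\rfloor$, noting that $h$ depends only on $\kappa$. By (5), the mode belongs to the class in Problem 1 for large $T$ and $C_\kappa$.

(b) For any fixed $L$, apply Theorem 1(b) with $\varepsilon=\min\{1,\kappa-1\}/(3L)$. This gives $M^\star\le T^{1/L+o(1)}$. Since $L$ is arbitrary, the claim follows. ∎

**Corollary 1.** There are absolute constants $c,C>0$ such that:

(a) If $1\le\kappa\le c\sqrt{\bar n/\log T}$, then $M^\star(T,\bar n,\kappa)\ge c\,\kappa^{-2}\,T^{1/\log(4\kappa)}$. This also holds for randomized observers.

(b) If $\kappa\ge4\sqrt{\bar n}\,\lceil\log T\rceil$, then $M^\star(T,\bar n,\kappa)\le C\bar n\log^2(\bar nT)$.

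*Proof.* Part (b) follows from Theorem 1(c). For (a), take $\varepsilon=1/8$, $L=\lceil\log\kappa\rceil+1$ and $N=\lfloor(T/(2h))^{1/L}\rfloor$. Then $\kappa\le(2^{L+1}-1)/2$ and $2^L<4\kappa$. Moreover, $(2h)^{1/L}$ is bounded by an absolute constant.

If $N<2$, then $T^{1/L}$ is bounded and the claim follows from $M^\star\ge1$. Otherwise, $N=\Omega(T^{1/L})$ and $T\ge20$. By (5), $\chi\le40T^2\le T^4$, and $2n+1\le\bar n$ when $c$ is small enough. Now apply Theorem 2. ∎

Two choices of horizon address the last part of Problem 1.

- For fixed $\kappa$ and $T=\lfloor2^{c^2\bar n/\kappa^2}\rfloor$, part (a) requires memory exponential in $\bar n$.
- For $T=\lceil2^{(\log\bar n)^3}\rceil$, conservatism $O(\sqrt{\bar n}\log^3\bar n)$ is attainable with $O(\bar n\log^6\bar n)$ bits. Conservatism $c\sqrt{\bar n/\log T}$ requires $\bar n^{\Omega(\log\bar n)}$ bits. On this horizon, the best worst-case conservatism with $\bar n^a$ bits is therefore $\bar n^{1/2+o(1)}$, for every fixed $a>1$.

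## 5. Illustrative Example

Consider two modes. The nominal mode is (3) with $L=2$. The attack mode has the same dynamics, with an unknown input $d_k$ added to the sensor. The proof of Lemma 5 produces four random records with the following entries for the step $k^*$.

| Record | $y_{k^*}$ | Level-1 correction | Level-2 correction | Value at $k^*$ |
|---|---|---|---|---|
| Heavy | $+1$ | $+2$ | $+4$ | $7$ |
| Intermediate | $-1$ | $+2$ | $+4$ | $5$ |
| Intermediate | $+1$ | $-2$ | $+4$ | $3$ |
| Light | $-1$ | $-2$ | $+4$ | $1$ |

The records may also differ at other steps, where all values stay in $[-1,1]$. The final configurations for consecutive rows are within $\sqrt{2M/N}$ in total variation. Informally, the observer forgets the sign of the measurement before the first correction arrives, and forgets the sign of that correction before the second arrives.

The last row is produced by the nominal mode. The first is produced by the attack mode, with admissible noise and the single corrupted sample $d_{k^*}=6$. For small $\varepsilon$, explaining it in the nominal mode requires almost seven times the known bounds. Nevertheless, on a horizon $T$ of order $N^2$, an observer with $o(\sqrt T)$ bits that never eliminates a true mode misses this attack with probability tending to one.

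## 6. Conclusion

For bounded, polynomially conditioned linear modes with full-rank process noise and dimension between $C_\kappa\log T$ and $T^{o(1)}$, mode elimination has memory exponent $1/L$ whenever $2^L-1<\kappa<2^{L+1}-1$. Storing one ball per block attains this exponent, and neither nonlinear processing nor randomization improves it. In particular, better thresholds cannot bring the fixed-order design of [1] within a dimension-independent factor of exact elimination.

We have not determined the bit complexity at the jump values $\kappa=2^L-1$, and a logarithmic gap remains in the square-root regime. Upper bounds for nonlinear modes, and implementations with small workspace, are also left open.
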